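# Self-Repelling Sample Greedy Gossip Averages Bounded Data at the Cut Bound, with No Logarithmic Loss at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample greedy gossip polls a random set of neighbours and averages with the most different one. This paper asks how fast a network can average with this communication pattern, and proposes an algorithm that applies the same selection rule to running sums and swaps values instead of averaging them. The nodes need timers of equal rate but no knowledge of the network. For binary data, on every connected graph and for every activation probability $p$, the expected mean absolute error at time $t$ is at most $58/(h_pt)$, where $h_p$ interpolates between conductance and vertex expansion. For data in $[0,1]$, if any scheme based on doubly stochastic pairwise updates, even a clairvoyant one, has worst-case error $\epsilon$ at time $\tau$, then the algorithm has error $3\epsilon$ at time $O(\tau\epsilon^{-1}\log\epsilon^{-1})$, with an absolute constant. Given $h_p$ and shared randomness, a multi-scale version needs time $O(h_p^{-1}\log^2(1/\epsilon)\log(1/(h_p\epsilon)))$. At fixed accuracy on sufficiently dense random geometric networks of logarithmic degree, the iteration count falls from $\Omega(N^2/\log N)$ to $O(N^{3/2}/\sqrt{\log N})$ without location information.

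**Index Terms.** Distributed averaging, Gossip process, Sample greedy, Self-repelling walk, Graph expansion

## I. Introduction

Gossip algorithms compute a network-wide average through repeated exchanges between neighbouring agents. In randomised gossip [1], an agent averages with a random neighbour. In greedy gossip [2], it averages with the neighbour whose value differs most from its own. The sample greedy gossip (SGG) of Shin, He and Tsourdos [3] connects the two: each neighbour responds with probability $p$, and the greedy choice is made among those that respond. Their analysis places the one-step progress of SGG between those of the two extremes. It leaves open how much speed a given amount of polling can buy.

Two effects limit this speed. The first is the presence of bottlenecks. If polls cross a cut at rate $h$ per node on its smaller side, then mixing the two sides takes time of order at least $1/h$. We call this the cut bound. The second is diffusion. On wireless topologies, repeated averaging takes time of order $1/h^2$, however the partners are chosen.

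Several methods avoid diffusion. Geographic gossip [4] and path averaging [5] route messages using node locations. Lifted Markov chains [6], [7] reach the conductance bound up to logarithmic factors, but are constructed from global flow computations. Momentum methods [8], [9] use non-convex updates tuned to the spectrum of the network. Non-convex updates and aggregation over a tree are not subject to the cut bound and can be faster. This paper stays with doubly stochastic updates, which conserve the total and keep every stored value within the range of the data.

The proposed algorithm is called self-repelling gossip (SRG). Each node integrates the values that it holds. The SGG rule is applied to these integrals, and larger values are swapped towards smaller integrals. For data in $[0,1]$ and mean absolute error, we obtain the following results.

- On every connected graph and for every $p$, SRG matches the best doubly stochastic scheme up to a factor of three in error and a factor in time that depends only on the accuracy (Theorems 1 and 2).
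- With knowledge of the expansion and shared randomness, the dependence on the accuracy becomes polylogarithmic, at the price of one logarithm of the inverse expansion (Theorem 3).
- At fixed accuracy, SRG is polynomially faster than SGG on sufficiently dense random geometric networks (Theorem 4). On another family, it is faster by a factor of order $\log\log N$ than every data-independent doubly stochastic scheme (Theorem 5). This last separation would be hidden by a single factor $\log N$ in the analysis.

Swapping data while keeping running averages appears in [10], where the swaps are random. For binary data, SRG is a many-particle relative of the true self-avoiding walk [11]. The Gibbs invariant measure of a single such walk is known [12], and its relation to event-chain Monte Carlo is studied on the cycle in [13]. Long-time error bounds for single self-repelling walks on general graphs are given in [14], [15]. That greedy selection computes a subgradient was observed in [2]. We combine these ideas, and show that the Gibbs measure bounds the distribution of the process at every time. No estimate of its mixing time is needed.

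Sec. II describes the model and the algorithm. Sec. III contains the convergence analysis, Sec. IV compares SRG with other schemes, and Sec. V concludes.

## II. Algorithm Development

Let $\mathcal G$ be a connected undirected graph with $N\ge2$ nodes. Node $s$ has $d_s$ neighbours and an initial value $a_s(0)\in[0,1]$. The initial average is $\bar a$, and the error of a vector $a$ is
$$
\operatorname{err}(a)=\frac1N\sum_s|a_s-\bar a|.
$$

We use the communication model of [3]. Each node has an independent Poisson clock of rate one. Each tick is an iteration, so there are $Nt$ iterations on average by time $t$. When $s$ ticks, each of its neighbours joins the active set $\mathcal A_s$ independently with probability $p\in[0,1]$. If none joins, $\mathcal A_s$ consists of one uniformly chosen neighbour. We also assume that the nodes start together, measure elapsed time at the same rate and can exchange real numbers. Logarithms are natural unless indicated, and $r_+=\max\{r,0\}$.

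Define the seminorm $K$ and the *sampled expansion* $h_p$ by
$$
K(g)=\sum_s\mathbb E\max_{v\in\mathcal A_s}|g_s-g_v|,\qquad
h_p=\min_{0<|S|\le N/2}\frac{K(\mathbf 1_S)}{|S|}. \tag{1}
$$
Thus $K(\mathbf 1_S)$ is the rate of iterations in which $\{s\}\cup\mathcal A_s$ meets both $S$ and its complement.

In SRG, node $s$ holds a value $x_s$ and a counter $g_s$. Each value carries a *label* $y_s=Q(x_s)$, where $Q:[0,1]\to[0,1]$ is a fixed rounding map, possibly the identity.

> **Algorithm 1: Self-repelling gossip**
>
> 1. Each node sets $x_s=a_s(0)$ and $g_s=U_s$, where the $U_s$ are independent and uniform on $[0,1]$.
> 2. Between ticks, the counters evolve by $\dot g_s=y_s$.
> 3. When $s$ ticks, it selects the member of $\mathcal A_s$ whose counter differs most from $g_s$, breaking ties at random. Name the selected pair $u,v$ so that $g_u\ge g_v$. If $g_u>g_v$, the two nodes swap their values, with their labels, with probability $(y_u-y_v)_+$.
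>
> **Output:** $a_s(t)=t^{-1}\int_0^t x_s(\tau)\,d\tau$.

The algorithm will be compared with the following class.

**Definition 1.** In a *convex scheme*, all nodes have the same finite number of registers, and those of node $s$ are initialised to $a_s(0)$. When $s$ ticks, the registers of $s$ and of one member of $\mathcal A_s$ are jointly multiplied by a doubly stochastic matrix. A node may also apply such a matrix to its own registers at any time. The output of a node at time $t$ is the mean of its registers, averaged over $[0,t]$ with a probability measure common to all nodes.

The choices in a convex scheme may depend on the graph, all the data and all future randomness. The scheme is *data-independent* if they do not depend on $a(0)$. Both SGG and SRG are convex schemes.

*Remark 1.* If $i_s$ neighbours of $s$ lie across the cut defined by $S$, then
$$
K(\mathbf 1_S)=\sum_s\left[1-(1-p)^{i_s}+(1-p)^{d_s}\,i_s/d_s\right].
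$$
Differentiation shows that $h_p$ is nondecreasing in $p$. At $p=0$, it is the edge expansion with weights $1/d_u+1/d_v$. At $p=1$, it is the symmetric vertex expansion of [16].

## III. Convergence Analysis

This section first shows that $K(g(t))$ stays bounded in expectation, although the counters grow linearly. We then deduce the convergence rate, its optimality and its extension to high accuracy.

### A. Distribution of the Counters

The first lemma bounds the joint distribution of labels and counters. Its second part is needed only in Sec. III-C.

**Lemma 1.** *Let $y(0)\in[0,1]^N$ be fixed, let $g(0)$ be uniform on $[0,\zeta]^N$, and run Steps 2 and 3 of Algorithm 1.*

*(i) For every $t$ and $y$, the measure $\Pr(y(t)=y,\ g(t)\in dg)$ has a density bounded by*
$$
\zeta^{-N}e^{N\zeta-K(g)}. \tag{2}
$$

*(ii) Suppose that $y(0)\in\{0,1\}^N$ has $m$ ones. Suppose also that, at each swap, the label $1$ just moved may be reset to $0$ by an arbitrary rule depending on the past. Then, for every $w\ge1$, the density is bounded by*
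$$
\zeta^{-N}e^{N\zeta-K(g)}\,e^{Nt/w}\,w^{\,m-\|y\|_1}. \tag{3}
$$

*Proof.* Write $F_t(y,g)$ for the claimed bound, and put $\kappa=0$ in (i) and $\kappa=N/w$ in (ii). Since $K\le N\zeta$ on $[0,\zeta]^N$, the initial density is at most $F_0$.

If $g_u>g_v$, let $c_{uv}(g)$ be the rate at which the pair $\{u,v\}$ is selected. Otherwise, let $c_{uv}(g)=0$. Then $\sum_{u,v}c_{uv}\le N$, and the total swap rate is
$$
\lambda(y,g)=\sum_{u,v}c_{uv}(g)(y_u-y_v)_+.
$$
Outside a finite union $\mathcal H$ of hyperplanes, each maximum in (1) is positive and is attained only at the selected neighbour. Hence
$$
\nabla K(g)\cdot y=\sum_{u,v}c_{uv}(g)(y_u-y_v),\qquad g\notin\mathcal H. \tag{4}
$$

Let $R(y',y,g)$ be the total rate of those swaps at $(y',g)$ that can produce $y$. Without a reset, a swap on $(u,v)$ produces $y$ only from the vector with $y_u$ and $y_v$ exchanged, where its rate is $c_{uv}(y_v-y_u)_+$. With a reset, it produces $y$ only from $y+e_u$, at rate at most $c_{uv}$, and $F_t(y+e_u,g)=F_t(y,g)/w$. By (4), for $g\notin\mathcal H$,
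$$
\begin{aligned}
\sum_{y'}R(y',y,g)F_t(y',g)
&\le\Big[\sum_{u,v}c_{uv}(g)(y_v-y_u)_++\kappa\Big]F_t(y,g)\\
&=\big[\lambda(y,g)-\nabla K(g)\cdot y+\kappa\big]F_t(y,g).
\end{aligned} \tag{5}
$$

We show by induction on $n$ that the law at time $t$, restricted to paths with fewer than $n$ swaps, has a density $f^n_t\le F_t$. This holds with $f^0_t=0$. Fix $y$ and $g\notin\mathcal H$, and put
$$
\gamma(\tau)=g-(t-\tau)y,\qquad \Lambda(\tau)=\int_\tau^t\lambda(y,\gamma(\sigma))\,d\sigma.
$$
The swap rates depend only on the current labels and counters. Between swaps, the counters move by a translation, which preserves Lebesgue measure. Splitting according to the time of the last swap, if there is one, gives
$$
f^{n+1}_t(y,g)\le F_0(y,\gamma(0))e^{-\Lambda(0)}
+\int_0^t\sum_{y'}R(y',y,\gamma(\tau))\,F_\tau(y',\gamma(\tau))\,e^{-\Lambda(\tau)}\,d\tau.
$$
The line $\gamma$ meets $\mathcal H$ at finitely many times. At all other times, (5) bounds the integrand by
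$$
\frac{d}{d\tau}\Big[F_\tau(y,\gamma(\tau))e^{-\Lambda(\tau)}\Big].
$$
The bracket is Lipschitz in $\tau$, so integration gives $f_t^{n+1}\le F_t$. The number of swaps is almost surely finite, and letting $n\to\infty$ finishes the proof. ∎

*Remark 2.* Eq. (4) is where the SGG rule enters: its selection rates are exactly the coefficients of the gradient of $K$.

The next lemma bounds the total mass of the Gibbs weight. It is the reason that neither $N$ nor the degrees appear in Theorem 1.

**Lemma 2.** *For every connected graph and every $p$,*
$$
\int_{\{g_1=0\}}e^{-K(g)/2}\,dg_2\cdots dg_N\le128^N.
$$

*Proof.* A uniform member of $\mathcal A_s$ is a uniform neighbour of $s$. Therefore
$$
K(g)\ge\sum_s d_s^{-1}\sum_{v\sim s}|g_s-g_v|.
$$
Let each node order its neighbours uniformly at random. For $j\ge0$, let $\mathcal G_j$ be the graph that joins each $s$ to its first $\min\{2^j,d_s\}$ neighbours. Let $V_j(g)$ be the sum of $|g_u-g_v|$ over the edges of $\mathcal G_j$. Then $\mathbb EV_j\le2^jK$, and Jensen's inequality gives
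$$
e^{-K(g)/2}\le\mathbb E\exp\Big(-\sum_{j\ge0}4^{-j-1}V_j(g)\Big). \tag{6}
$$

Fix the orderings. If a component of $\mathcal G_j$ has at most $2^j$ nodes, each of its nodes has chosen all its neighbours, so the component is the whole graph. Thus $\mathcal G_j$ has at most $1+N2^{-j}$ components.

Choose a spanning tree that contains a spanning forest of each of the nested graphs $\mathcal G_j$. Let $j(e)$ be the first index at which the tree edge $e$ appears. At most $N2^{-j}$ tree edges have $j(e)>j$, so $\sum_ej(e)\le2N$.

In (6), retain only the terms $4^{-j(e)-1}|g_u-g_v|$ for tree edges $e=\{u,v\}$. Integrating over the differences along the tree gives
$$
\prod_e2\cdot4^{j(e)+1}\le8^N4^{2N}=128^N.\qquad ∎
$$

### B. Convergence Rate Analysis

To measure the bottlenecks that matter at time $\tau$, define
$$
\beta(\tau)=\frac1N\max_{|S|\le N/2}\big(|S|-2\tau K(\mathbf 1_S)\big), \tag{7}
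$$
where the empty set is allowed. Note that $\beta(1/(2h_p))=0$.

We also need the coarea inequality
$$
\int_{\mathbb R}K(\mathbf 1_{\{z>\ell\}})\,d\ell\le2K(z). \tag{8}
$$
It holds because the levels that split $\{s\}\cup\mathcal A_s$ form an interval of length at most $2\max_{v\in\mathcal A_s}|z_s-z_v|$.

**Theorem 1.** *Let $\mathcal G$ be connected, $p\in[0,1]$ and $a(0)\in[0,1]^N$. Suppose that the labels take at most $q$ distinct values and differ from the data by at most $\eta$. Then, for all $t,\tau>0$, SRG satisfies*
$$
\mathbb E\operatorname{err}(a(t))\le2\eta+2\beta(\tau)+(104+16\log q)\frac{\tau}{t}. \tag{9}
$$
*In particular,*
$$
\mathbb E\operatorname{err}(a(t))\le2\eta+\frac{52+8\log q}{h_pt}. \tag{10}
$$

*Proof.* There are at most $q^N$ label vectors. By Lemma 1(i), $g(t)$ has density at most $(eq)^Ne^{-K(g)}$. Swaps preserve the sum of the labels, so the mean of the coordinates of $g(t)$ lies in a fixed interval of length one. Use this mean and the differences $g_s-g_1$ as coordinates, a change with unit Jacobian. Lemma 2 gives
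$$
\mathbb Ee^{K(g(t))/2}\le(128eq)^N.
$$
By Jensen's inequality, $\mathbb EK(g(t))\le N(12+2\log q)$.

The time average of the labels is $z=(g(t)-U)/t\in[0,1]^N$. Since $K(U)\le N$,
$$
\mathbb EK(z)\le N(13+2\log q)/t. \tag{11}
$$
By (7), every set $S$ satisfies $\min\{|S|,N-|S|\}\le N\beta(\tau)+2\tau K(\mathbf 1_S)$. Apply this to $S=\{z>\ell\}$ and integrate over $\ell\in[0,1]$. For a median $\mu$ of $z$, (8) yields
$$
\sum_s|z_s-\mu|\le N\beta(\tau)+4\tau K(z).
$$
Replacing $\mu$ by the mean $\bar z$ at most doubles the left side. Finally, $|a_s(t)-z_s|\le\eta$ and $|\bar a-\bar z|\le\eta$. Together with (11), this proves (9). Taking $\tau=1/(2h_p)$ gives (10). ∎

*Remark 3.* Without rounding, $\eta=0$ and $q\le N$, so SRG converges to the exact average with no tuning parameter. For binary data, (10) is at most $58/(h_pt)$. For general data, rounding replaces $\log N$ by a constant that depends only on the accuracy.

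The same quantities limit every convex scheme.

**Theorem 2.** *Fix a connected graph and $p\in[0,1]$.*

*(i) For every convex scheme and every $\tau$, some binary input has $\mathbb E\operatorname{err}(a(\tau))\ge\beta(\tau)$. Also, some nonconstant binary input has*
$$
\mathbb E\|a(\tau)-\bar a\mathbf 1\|_2\ge(1-2h_p\tau)\|a(0)-\bar a\mathbf 1\|_2.
$$

*(ii) Let $0<\epsilon\le1/4$. Suppose that some convex scheme has expected error at most $\epsilon$ at time $\tau>0$ on all binary inputs. Let $Q$ round to the nearest multiple of $1/\lceil2/\epsilon\rceil$. Then SRG has expected error at most $3\epsilon$ on all inputs in $[0,1]^N$, at every time*
$$
t\ge C\tau\epsilon^{-1}\log\epsilon^{-1},
$$
*where $C$ is an absolute constant.*

*Proof.* Take $a(0)=\mathbf 1_S$ with $|S|\le N/2$. Let $X$ count the iterations up to time $\tau$ in which $\{s\}\cup\mathcal A_s$ meets both sides of the cut. Then $\mathbb EX=\tau K(\mathbf 1_S)$.

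All registers stay in $[0,1]$. The sum of the register means over $S$ changes only at these $X$ iterations, and by at most one each time. On every sample path, therefore,
$$
\sum_{s\in S}(a_s(\tau)-\bar a)\ge|S|(1-|S|/N)-X. \tag{12}
$$
The outputs sum to $N\bar a$, so $N\operatorname{err}(a(\tau))\ge|S|-2X$. Maximising over $S$ proves the first claim.

For the second, let $S$ attain $h_p$ and put $f=\mathbf 1_S-\bar a\mathbf 1$. Eq. (12) reads $f\cdot(a(\tau)-\bar a\mathbf 1)\ge\|f\|_2^2-X$. Since $\mathbb EX=\tau h_p|S|\le2\tau h_p\|f\|_2^2$, the claim follows from the Cauchy–Schwarz inequality.

In (ii), part (i) gives $\beta(\tau)\le\epsilon$. Apply (9) with $\eta\le\epsilon/4$ and $q\le2/\epsilon+2$. ∎

*Remark 4.* For convex schemes at fixed accuracy, Theorem 2 determines the tradeoff between polling and speed that motivates [3], up to constant factors in time and error. Increasing $p$ helps to the extent that it increases the rates $K(\mathbf 1_S)$ across large bottlenecks. SRG obtains this benefit without knowing the cuts or the time $\tau$.

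### C. Convergence at High Accuracy

The bound (10) decays only as $1/t$. For high accuracy, we use SRG to carry values across a cut defined by one binary digit, and then average them. This alternation of routing and averaging follows the idea of the cut-matching game [17].

Let $L=\lceil\log_2(7/\epsilon)\rceil$, $\zeta=4^{-L}$ and $\theta=2^{-14}$. Choose a round length $T$ satisfying
$$
T\ge25,\qquad \theta^2h_pT\ge24\log(T/\zeta). \tag{13}
$$
The constants have not been optimised. Each node now keeps a resident value $a_s$ and a travelling value $x_s$.

> **Algorithm 2: One round of multi-scale SRG**
>
> 1. From shared randomness, draw $j\in\{0,\dots,L\}$ and $\xi\in[0,2)$ uniformly and independently. Put $\delta_j=2^{-j}$.
> 2. Each node sets $x_s=a_s$ and draws $g_s=U_s$ uniformly from $[0,\zeta]$. If $\lfloor a_s/\delta_j+\xi\rfloor$ is odd, it sets $y_s=1$. Otherwise it sets $y_s=0$ and is *open*.
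> 3. Run Steps 2 and 3 of Algorithm 1 for time $T$. When a label $1$ reaches an open node $v$, it is *absorbed*: the label becomes $0$, both $a_v$ and $x_v$ are replaced by their mean, and $v$ ceases to be open.
> 4. Each node replaces $a_s$ and $x_s$ by their mean.

This is a convex scheme with two registers. Let $S$ be the set of nodes that start the round with label $1$, and let $m=|S|$.

**Lemma 3.** *If (13) holds and $\zeta N\le m\le N/2$, then, with probability at least $1/2$, at most $\theta m$ labels $1$ remain at time $T$.*

*Proof.* Suppose that more than $\theta m$ remain. The vector $z=g(T)-U$ is nonnegative and has sum at least $\theta mT$. Both $z$ and $y(T)$ are supported on $S$ and the nodes that have absorbed a label. This set has at most $(2-\theta)m\le(1-\theta/2)N$ nodes. Hence every set $B=\{z>\ell\}$ with $\ell\ge0$ satisfies $K(\mathbf 1_B)\ge\theta h_p|B|/2$. By (8) and $K(U)\le N\zeta\le m$,
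$$
K(g(T))\ge\theta^2h_pmT/4-m. \tag{14}
$$

Apply Lemma 1(ii) with $w=T/\zeta$. Where (14) holds, the density is at most
$$
\zeta^{-N}e^{3m}(T/\zeta)^me^{-\theta^2h_pmT/4}.
$$
There are $\binom N{2m}\le(e/(2\zeta))^{2m}$ choices of a set of $2m$ nodes containing the supports. For each choice, there are at most $4^m$ label vectors, and the counters lie in a box of volume $\zeta^{N-2m}(T+1)^{2m}$. The probability of the supposed event is thus at most
$$
\Big(4e^5T^3\zeta^{-5}e^{-\theta^2h_pT/4}\Big)^m\le(\zeta/T)^m\le\tfrac12,
$$
where we used $4e^5\le T^2$ and (13). ∎

**Theorem 3.** *Let $\mathcal G$ be connected, $p\in[0,1]$, $a(0)\in[0,1]^N$ and $0<\epsilon\le1/4$. If (13) holds, then after $O(\log^2(1/\epsilon))$ rounds of Algorithm 2,*
$$
\frac1N\,\mathbb E\|a-\bar a\mathbf 1\|_2^2\le\epsilon^2.
$$
*If the nodes know $h_p$ up to a fixed factor, the total time can be taken to be*
$$
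O\Big(\frac1{h_p}\log^2\frac1\epsilon\,\log\frac1{h_p\epsilon}\Big).
$$
*The implied constants do not depend on the graph or on $p$.*

*Proof.* Condition on the values $a$ at the start of a round, and put $V=\|a-\bar a\mathbf 1\|_2^2$. Let $NP_j$ be the number of unordered pairs with $\delta_j/2<|a_u-a_v|\le\delta_j$. Let $n_j$ be the number of nodes with $|a_s-\bar a|\ge\delta_j/24$. The identity $V=N^{-1}\sum_{u<v}(a_u-a_v)^2$ and a geometric sum give
$$
\sum_{j=0}^L\delta_j^2P_j\ge V-\frac{\zeta N}{8},\qquad \sum_{j=0}^L\delta_j^2n_j\le768V. \tag{15}
$$

Fix $j$. Call a number $b$ *deep* if $b/\delta_j+\xi$ is at distance at least $1/24$ from the integers. If $\bar a$ is deep and $|S|\le N/2$, let $Y$ count the nodes of $S$ with deep values. Otherwise, let $Y=0$.

A pair counted by $P_j$ receives different labels with probability at least $1/2$. The probability that one of its two values or $\bar a$ is not deep is at most $1/4$. Shifting $\xi$ by one modulo two exchanges $S$ with its complement and preserves depth. So, with probability at least $1/8$, the pair has an endpoint counted by $Y$. Each node lies in fewer than $N$ pairs, which gives
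$$
\mathbb E_\xi Y\ge P_j/8. \tag{16}
$$

If $Y>0$, all values at distance less than $\delta_j/24$ from $\bar a$ receive the same label. Since $S$ is no larger than its complement, $|S|\le n_j$. By Lemma 3, given $j$ and $\xi$, the expected number of deep values absorbed is at least
$$
\tfrac12(Y-\theta n_j-\zeta N). \tag{17}
$$
This bound is trivial if $Y=0$ or $|S|<\zeta N$.

Consider half the sum of the squared deviations from $\bar a$ of all $2N$ registers. It equals $V$ at the start of the round and never increases. At the end, it equals the new squared error $V'$. An absorption averages two values that have not yet been modified in the round and that started with different labels. If the arriving value is deep, they differ by at least $\delta_j/24$, so the quantity falls by at least $\delta_j^2/2304$. Combining (15)–(17),
$$
V-\mathbb EV'\ge\frac1{4608(L+1)}\sum_{j=0}^L\delta_j^2\Big(\frac{P_j}8-\theta n_j-\zeta N\Big)
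\ge\frac{V-22\zeta N}{73728(L+1)}.
$$
Initially $V\le N/4$, and $22\zeta\le\epsilon^2/2$. Hence $O(L\log(1/\epsilon))$ rounds suffice. Finally, $K(\mathbf 1_S)\le N$ gives $h_p\le3$, so (13) has a solution $T=O(h_p^{-1}\log(1/(h_p\epsilon)))$. ∎

*Remark 5.* The averaging time in [3] asks for relative Euclidean error $\epsilon$ with probability $1-\epsilon$. If the data have minimum $0$ and maximum $1$, their initial squared error is at least $1/2$. Apply Theorem 3 with accuracy $\epsilon^{3/2}/\sqrt{2N}$. By Markov's inequality and $h_p\ge4/N^2$, this criterion is met in time $O(h_p^{-1}\log^3(N/\epsilon))$. We do not claim constant-factor optimality for this criterion.

## IV. Convergence Rate Comparison

This section compares SRG analytically with other schemes on two families of networks.

### A. Random Geometric Networks

Following [2], [3], place $N$ nodes independently and uniformly in the unit square. Join two nodes if their distance is less than $r=\sqrt{d\log N/N}$.

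**Theorem 4.** *Fix $d\ge50$ and $0<\epsilon\le1/8$. With probability tending to one, the network has the following properties for every $p$.*

*(i) With a rounding map depending only on $\epsilon$, SRG reaches expected error $\epsilon$ on all inputs in $[0,1]^N$ in time $O(1/r)$, that is, in $O(N^{3/2}/\sqrt{\log N})$ expected iterations.*

*(ii) Every convex scheme needs time $\Omega(1/r)$ to do so.*

*(iii) On the linear field, every sequence of midpoint averages along edges, including every run of SGG, needs $\Omega(N^2/\log N)$ iterations to reach error $\epsilon$.*

*Proof.* (i) By (10), it suffices to prove $h_0=\Omega(r)$. Divide the square into $M^2$ equal cells, where $M=\lfloor\sqrt5/r\rfloor+1$, and put $n_0=N/M^2$. Nodes in cells sharing a side are adjacent. By Chernoff's inequality, with probability tending to one, every cell contains between $n_0/2$ and $2n_0$ nodes. All degrees are then $O(n_0)$.

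Let $|S|\le N/2$, and let $\phi_i$ be the fraction of cell $i$ that lies in $S$. Put
$$
D=\sum_{i\sim j}\big[\phi_i(1-\phi_j)+\phi_j(1-\phi_i)\big],
$$
where the sum is over pairs of cells sharing a side. Choose one node independently and uniformly from each cell. These nodes form a grid, in which $D$ is the expected number of cut edges. Route each ordered pair of grid nodes along a row and then a column. Each grid edge is used at most $M^3$ times, so $\sum_{i\ne j}\phi_i(1-\phi_j)\le M^3D$. Also, each summand of $D$ involving $i$ is at least $\phi_i(1-\phi_i)$, so $\sum_i\phi_i(1-\phi_i)\le2D$. Therefore
$$
|S|(N-|S|)\le4n_0^2(M^3+2)D.
$$
The network has at least $n_0^2D/4=\Omega(|S|n_0/M)$ cut edges. Dividing by the maximum degree gives $h_0=\Omega(1/M)=\Omega(r)$.

(ii) Let $S$ be the less populated of the left and right halves. With probability tending to one, $|S|=(1/2-o(1))N$, and at most $3rN$ nodes lie within distance $r$ of the dividing line. Thus $\beta(\tau)\ge1/2-o(1)-6r\tau$, and Theorem 2 applies.

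(iii) Let $a_s(0)$ be the horizontal coordinate of $s$, so that $\operatorname{err}(a(0))\to1/4$ in probability. We use the projection argument behind the non-commutative union bound [18]. The $l$th midpoint average is an orthogonal projection $\Pi_l$. Writing $a^l$ for the vector after it, we have the orthogonal decomposition
$$
a^0-a^l=(I-\Pi_l)a^0+\Pi_l(a^0-a^{l-1}).
$$
The first term has squared norm at most $r^2/2$, so $\|a^0-a^l\|_2^2\le lr^2/2$. It follows that $\operatorname{err}(a^l)\ge1/4-o(1)-r\sqrt{l/(2N)}$. Reaching error $1/8$ thus requires $l=\Omega(N/r^2)$. ∎

*Remark 6.* Part (i) holds already at $p=0$. On these networks, one contact per iteration attains the optimal order for convex schemes, and further polling changes only the constant.

### B. Data-Independent Schemes

A central planner could try to reproduce the swaps of SRG by a schedule computed from the topology. The next theorem shows that this is impossible in general. The example adapts the cyclically symmetric cube used for integrality gaps in [19].

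For a prime $k\ge5$, let $\mathcal C_k$ have node set $\{-1,1\}^k$, so that $N=2^k$. Two distinct nodes are adjacent if they differ in one coordinate or are cyclic shifts of each other.

**Theorem 5.** *On $\mathcal C_k$, SRG with $p=0$ and no rounding reaches expected error $1/8$ on all binary inputs in time $O(k/\log k)$. For large $k$, every data-independent convex scheme needs time $\Omega(k)$ to do so, even with $p=1$.*

*Proof.* We use the following consequence of the Kahn–Kalai–Linial theorem [20]. For an absolute constant $c>0$, every shift-invariant set $B$ has at least $c\min\{|B|,N-|B|\}\log k$ boundary edges in the hypercube.

Let $|S|\le N/2$, and let $b$ count its boundary edges in $\mathcal C_k$. The shift orbits are singletons or cliques of size $k$. Let $B$ be the union of the orbits in which $S$ has a majority. Then $|S\triangle B|\le2b/k$, so the hypercube boundary of $B$ has at most $3b$ edges. Hence $|S|=O(b/\log k)$. All degrees are below $2k$, so $h_0=\Omega((\log k)/k)$. The upper bound follows from (10).

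For the lower bound, the output at time $t$ is $Wa(0)$, where $W$ is a random doubly stochastic matrix independent of $a(0)$. Give the registers of each node total weight one. An iteration moves weight at most two, each part by at most one edge. Therefore
$$
\frac1N\,\mathbb E\sum_{u,v}W_{uv}\operatorname{dist}(u,v)\le2t. \tag{18}
$$

Let $\sigma$ be the cyclic shift. Let $\Gamma$ be a centred Gaussian vector, independent of $W$, with covariance
$$
\Sigma_{uv}=\sum_{j=0}^{k-1}\big(\langle u,\sigma^jv\rangle/k\big)^4.
$$
This is a positive multiple of the Gram matrix of the vectors $\sum_j(\sigma^ju)^{\otimes4}$. We have $\Sigma_{uu}\ge1$. Some shift of $v$ differs from $u$ in at most $\operatorname{dist}(u,v)$ coordinates, so $\Sigma_{uv}\ge1-8\operatorname{dist}(u,v)/k$.

For uniform $u$ and $j\ne0$, the products $u_iu_{i+j}$ are four-wise independent. Computing fourth moments shows that $\Sigma_{uu}$ has average at most $1+3/k$. Likewise, $\Sigma_{uv}$ has average at most $3/k$ over all pairs.

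Set $a_u(0)=\mathbf 1\{\Gamma_u>0\}$. Two centred Gaussians with correlation $\rho\in[0,1]$ have different signs with probability $\pi^{-1}\arccos\rho\ge(1-\rho)/2$. Here $\rho\le\Sigma_{uv}$, so
$$
\mathbb E\operatorname{err}(a(0))=\frac1{N^2}\sum_{u,v}\Pr(a_u(0)\ne a_v(0))\ge\frac12-\frac3{2k}.
$$
On the other hand, different signs require $|\Gamma_u|\le1/10$ or $|\Gamma_u-\Gamma_v|\ge1/10$. By Chebyshev's inequality and (18),
$$
\frac1N\,\mathbb E\|Wa(0)-a(0)\|_1\le\frac1{10}+\frac{100(6+32t)}{k}.
$$
For $t\le10^{-5}k$ and large $k$, the expected error exceeds $1/4$. The same is then true for some fixed binary input. ∎

## V. Conclusions

Applied to running sums and combined with swaps, the sample greedy rule produces a process whose distribution is bounded at all times by an explicit Gibbs weight. For bounded data at fixed mean absolute error, the resulting algorithm matches every convex scheme up to constant factors in time and error. This holds on every connected network and for every activation probability. With knowledge of the sampled expansion and shared randomness, a multi-scale version has polylogarithmic dependence on the accuracy. Two questions remain open: whether time $O(h_p^{-1}\log(1/\epsilon))$ is attainable, and whether Algorithm 1 satisfies a comparable error bound at every individual node.
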